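# The Exact Recovery Threshold of Accelerated Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

An accelerated iterative hard thresholding (AIHT) method may replace each IHT update by any $k$-sparse vector whose residual is no larger. We determine how far recovery guarantees for this class can be taken. For every fixed step-size, we find the critical value of the restricted condition number of order $3k$. Below it, all AIHT methods recover all sparse signals stably, for every $k$. Above it, some AIHT run started at zero fails on noiseless data. For long steps, the critical value is given by an explicit optimisation over three real variables. Its maximum over all step-sizes is exactly 3, and restricted isometry bounds of higher order do not raise it. For the unit step-size, the critical value of $\delta_{3k}$ lies between $0.479$ and $0.48$, whereas plain IHT is known to succeed up to $0.618$. The class therefore does not inherit the best guarantees of IHT.

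**Index Terms**

Compressed Sensing, Iterative Hard Thresholding, Restricted Isometry Property, Worst-Case Analysis.

## 1. Introduction

In compressed sensing, a signal $x\in\mathbb R^N$ with at most $k$ significant entries has to be estimated from observations

$$y=\Phi x+e, \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is known and $e$ is noise. We say that $\Phi$ has *bounds $(\alpha,\beta)$ of order $s$* if

$$\alpha\|v\|^2\le\|\Phi v\|^2\le\beta\|v\|^2 \tag{2}$$

for all $s$-sparse $v$. Unmarked norms are Euclidean. We write $\kappa=\beta/\alpha$, and $\delta_s$ is the smallest $\delta$ for which (2) holds with $(\alpha,\beta)=(1-\delta,1+\delta)$.

Iterative Hard Thresholding (IHT) [2] estimates $x$ by repeating the update

$$\tilde x^{n+1}=H_k\big(x^n+\mu\Phi^T(y-\Phi x^n)\big) \tag{3}$$

with $x^{n+1}=\tilde x^{n+1}$. Here $H_k$ retains $k$ entries of largest magnitude, with ties broken arbitrarily. Faster variants improve $\tilde x^{n+1}$ before continuing, for example by optimising over its support [3] or by over-relaxation [4].

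Blumensath [1] placed these variants in one class, defined only by the requirement that the extra step preserves sparsity and does not increase the residual. He proved that the whole class recovers sparse signals when $\beta\le1/\mu<1.5\alpha$, with bounds of order $2k$. The residual estimate of Garg and Khandekar [5] applies to the class as well, and covers $\kappa<2$ when $\mu=1/\beta$.

Considerably more is known about individual methods. With $\mu=1$, Foucart proved recovery by IHT for $\delta_{3k}<1/2$ [6], and by both IHT and hard thresholding pursuit for $\delta_{3k}<1/\sqrt3$ [3]. Zhao and Luo [7] reached $\delta_{3k}<(\sqrt5-1)/2\approx0.618$ for IHT, using a thresholding inequality that also follows from [8]. These proofs contract the distance to the signal, which a reduction of the residual need not respect.

A second approach combines descent with the exclusion of false fixed points. Cartis and Thompson [9] used it for IHT with Gaussian matrices. Zhang [10] used it to reach condition number 3 for unaccelerated projected gradient descent under a rank constraint. Worst-case constructions for thresholding operators on general objectives appear in [11].

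This letter finds the threshold of the whole class at every fixed step-size. For $\mu\beta\le1$, the argument adapts the descent and fixed point approach. The main contribution concerns $\mu\beta>1$, where (3) can increase the residual. We show that any thresholding step splits into blocks of at most three coordinates, and that this splitting loses nothing in the worst case. Pairing worst-case examples with dual certificates is an idea from performance estimation [12], [13].

## 2. The AIHT class and its threshold

Fix $\mu>0$. Following [1], an *AIHT run* is a sequence of $k$-sparse vectors $x^0,x^1,\dots$ such that

$$\|y-\Phi x^{n+1}\|\le\|y-\Phi\tilde x^{n+1}\| \tag{4}$$

for all $n$. A simple member of the class is *safeguarded IHT*, which takes $x^{n+1}=x^n$ if (3) would increase the residual, and $x^{n+1}=\tilde x^{n+1}$ otherwise.

A small example shows what can go wrong. Let $k=2$, $\mu=1$, $y=\Phi x$ and

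$$\Phi^T\Phi=\begin{pmatrix}0.6&-0.3&0\\-0.3&1.4&0\\0&0&1.5\end{pmatrix},\qquad x=\begin{pmatrix}0\\38\\42\end{pmatrix},\qquad x^0=\begin{pmatrix}-54\\0\\62\end{pmatrix}.$$

The eigenvalues are $0.5$, $1.5$ and $1.5$, so IHT converges to $x$ by [7]. However, $\tilde x^1=H_2(-33,37,32)=(-33,37,0)$, and the squared residual rises from $3140$ to $3281$. Safeguarded IHT never leaves $x^0$.

We now define the threshold as a function of $t=\mu\beta$. Let $t_0$ be the solution in $(1,2)$ of

$$(2-t)^2\Big(1+\frac{t^2}{(t-1)^2}\Big)=1. \tag{5}$$

The left side is decreasing on this interval, and $1.637<t_0<1.638$.

For $1<t<t_0$ and real numbers $\nu,\xi,\sigma$, put

$$b=t-1,\qquad \Delta=1-b-\nu\xi^2,\qquad \omega=\nu\xi\sigma-b.$$

When $\nu>0$ and $\Delta>0$, define

$$A_{TR}=\Delta,\qquad A_{SR}=\frac{t^2}{1/\nu+(\xi-b)^2/\Delta},\qquad A_R=\Delta+\nu(1+\xi)^2,$$

$$B_T=\nu(\xi+\sigma)^2,\qquad B_{TS}=t+\nu\sigma^2+\frac{\omega^2}{\Delta},$$

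$$B_S=\max\Big\{0,\ B_{TS}-A_{SR}\Big(1+\frac{\sigma+\omega(\xi-b)/\Delta}{t}\Big)^2\Big\}.$$

These will be the gains and losses contributed by different types of coordinate. We call $(\nu,\xi,\sigma)$ a *certificate* if $\nu>0$, $\Delta>0$ and

$$\begin{gathered}A_{SR}>B_T,\qquad A_{TR}>B_S,\qquad A_R>B_{TS},\\ A_R>B_T+B_S,\qquad A_{SR}+A_{TR}>B_{TS}.\end{gathered} \tag{6}$$

Its *value* is

$$V=\frac{t\,(1+2\xi+2\sigma)}{t+\nu\sigma^2}. \tag{7}$$

The threshold is

$$K(t)=\begin{cases}1+2t,&0<t\le1,\\ \sup\{V:\ (\nu,\xi,\sigma)\text{ is a certificate}\},&1<t<t_0,\\ 0,&t\ge t_0.\end{cases} \tag{8}$$

Certificates exist throughout $1<t<t_0$. To see this, take $\xi=\sigma=0$ and let $\nu\to\infty$. Then $A_{TR}=1-b$, $B_T=0$ and $B_{TS}=1/(1-b)$, while $A_R\to\infty$ and $A_{SR}\to t^2(1-b)/b^2$. The term subtracted in $B_S$ tends to $1/(b^2(1-b))$, so eventually $B_S=0$. The first four conditions in (6) then hold, and the fifth follows from $t<t_0$. Certificates form an open set, so we may increase $\xi$ slightly. This gives $K(t)>1$.

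## 3. Theoretical analysis of the threshold

Let $x_k$ be a best $k$-term approximation to $x$, and let $\tilde e=y-\Phi x_k$.

**Theorem 1:** Let $0<\alpha\le\beta$ and $\mu>0$, and set $t=\mu\beta$ and $\kappa=\beta/\alpha$.

(a) Suppose that $\kappa<K(t)$. There are $\rho<1$ and $C$, depending only on $t$ and $\kappa$, with the following property. For every $k$, every $\Phi$ with bounds $(\alpha,\beta)$ of order $3k$, and all $x$ and $e$, every AIHT run satisfies

$$\|x_k-x^n\|\le\sqrt\kappa\,\rho^n\|x_k-x^0\|+\frac{C}{\sqrt\alpha}\|\tilde e\|. \tag{9}$$

If $t\le1$, bounds of order $2k$ suffice.

(b) Suppose that $\kappa>K(t)$. There exist $k$, a matrix $\Phi$ with all eigenvalues of $\Phi^T\Phi$ in $[\alpha,\beta]$, a $k$-sparse $x$, and an AIHT run for $y=\Phi x$ such that $x^0=0$ and $x^1=x^2=\dots\ne x$.

The standard estimate [14]

$$\|\tilde e\|\le\sqrt\beta\,\big(\|x-x_k\|+\|x-x_k\|_1/\sqrt k\big)+\|e\|$$

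turns (9) into a bound of the form given in [1]. The matrix in (b) satisfies (2) at every order, so bounds of order greater than $3k$ give the same threshold.

We prepare the proof with three lemmas. Multiplying $\Phi$ and $y$ by $\sqrt\mu$, we assume from now on that $\mu=1$. Thus $\beta=t$ and $b=\beta-1$. Write $G=\Phi^T\Phi$.

Consider $k$-sparse vectors $x$ and $z$, an arbitrary vector $g$, and one thresholding step

$$a=z+g,\qquad w=H_k(a).$$

Choose sets $T$ and $S$ of size $k$ that contain the supports of $x$ and $z$ respectively. Let $R$ be the set of $k$ retained indices, and put $U=T\cup S\cup R$ and $\theta=\min_{i\in R}|a_i|$. On $U$, define

$$u=x-z,\qquad d=w-z,\qquad h=a-w,\qquad q=\beta u-g,\qquad p=u-g.$$

At each coordinate, the three numbers $(g,q,h)$ determine the others:

$$u=\frac{g+q}{\beta},\qquad p=\frac{q-bg}{\beta},\qquad d=g-h. \tag{10}$$

The *type* of a coordinate lists exactly those sets among $T,S,R$ that contain it. Since $a=g$ off $S$ and $a=-p$ off $T$, each coordinate obeys the constraints in Table 1. The last column is explained in Lemma 2.

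**Table 1.** Coordinate types.

| Type | Constraints | Minimum of $Q$ |
|---|---|---|
| $TSR$ | $h=0$ | $0$ |
| $TR$ | $h=0,\ \lvert g\rvert\ge\theta$ | $A_{TR}\theta^2$ |
| $SR$ | $h=0,\ \lvert p\rvert\ge\theta$ | $A_{SR}\theta^2$ |
| $R$ | $h=0,\ q=-g,\ \lvert g\rvert\ge\theta$ | $A_R\theta^2$ |
| $TS$ | $\lvert h\rvert\le\theta$ | $-B_{TS}\theta^2$ |
| $T$ | $h=g,\ \lvert h\rvert\le\theta$ | $-B_T\theta^2$ |
| $S$ | $h=-p,\ \lvert h\rvert\le\theta$ | $-B_S\theta^2$ |

A *block* is a list of coordinates that obey these constraints and whose types form one of the patterns

$$(TSR),\quad(T,SR),\quad(S,TR),\quad(R,TS),\quad(T,S,R),\quad(SR,TR,TS). \tag{11}$$

**Lemma 1:** The coordinates in $U$ can be partitioned into blocks.

*Proof:* Let $n_X$ count the coordinates of type $X$. From $|T|=|S|=|R|$ we obtain

$$n_T-n_{SR}=n_S-n_{TR}=n_R-n_{TS}=:j.$$

Make each $TSR$ coordinate a block, and form as many of the pairs in (11) as possible. If $j\ge0$, the remaining coordinates form $j$ blocks $(T,S,R)$. Otherwise they form $-j$ blocks $(SR,TR,TS)$. ∎

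**Lemma 2:** Let $\nu>0$ and $\Delta>0$, and define

$$Q=2dg-\beta d^2+2\nu\sigma\,dq-2\nu(\xi+\sigma)\,gq+\nu q^2. \tag{12}$$

For each type, the minimum of $Q$ under the constraints of Table 1 is attained and has the value listed there.

*Proof:* Put $\zeta=q-\xi g$, so that $\beta p=(\xi-b)g+\zeta$. Substituting $d=g-h$ gives

$$\begin{aligned}Q&=\Delta g^2+\nu\zeta^2-2h(\omega g+\nu\sigma\zeta)-\beta h^2\\&=\Delta\Big(g-\frac{\omega h}{\Delta}\Big)^2+\nu(\zeta-\sigma h)^2-B_{TS}h^2.\end{aligned} \tag{13}$$

The rows $TSR$, $TR$, $R$ and $TS$ follow directly. For type $T$ we have $d=0$, and we minimise (12) over $q$.

For the other two rows, Cauchy–Schwarz gives

$$\min\{\Delta X^2+\nu Y^2:\ (\xi-b)X+Y=c\}=A_{SR}\,c^2/\beta^2.$$

For type $SR$, apply this with $c=\beta p$. For type $S$, apply it to the two squares in (13), where $h=-p$ gives $c=-h\,(\beta+\sigma+\omega(\xi-b)/\Delta)$. Then minimise over $|h|\le\theta$. ∎

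The five conditions in (6) therefore say that $\sum Q>0$ on each of the last five patterns in (11) when $\theta>0$.

The next lemma reverses Lemma 1. An *array* is a nonempty finite concatenation of blocks with $\theta=1$. For a given signal $x$, write $f(z)=\|\Phi(x-z)\|^2$.

**Lemma 3:** Suppose that an array satisfies

$$\|q\|^2\le(\kappa-1)\langle g,q\rangle. \tag{14}$$

Then it arises from a noiseless IHT step $z\mapsto w$, for a matrix $G$ with eigenvalues in $[\alpha,\beta]$, and

$$f(z)-f(w)=D:=2\langle d,g\rangle-\beta\|d\|^2+\frac{\langle d,q\rangle^2}{\langle u,q\rangle}. \tag{15}$$

The last term is read as zero if $q=0$. If also $u\ne0$ and $D\le0$, then the conclusion of Theorem 1(b) holds.

*Proof:* The types define sets $T,S,R$ of a common size $k$. Set $a=g$ on types $TR$, $R$ and $T$; $a=-p$ on types $SR$ and $S$; $a=h$ on type $TS$; and $a=2$ on type $TSR$. Let $z=a-g$ and $x=z+u$. By Table 1, $z$ is supported in $S$, $x$ is supported in $T$, and $R$ indexes $k$ largest entries of $a$. Retaining $R$ gives $w=z+d$.

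By (10), condition (14) is equivalent to

$$\|q\|^2\le(\beta-\alpha)\langle u,q\rangle. \tag{16}$$

Take $G=\beta I-qq^T/\langle u,q\rangle$, or $G=\beta I$ if $q=0$, and let $\Phi=G^{1/2}$. The eigenvalues of $G$ lie in $[\alpha,\beta]$ by (16), and $Gu=g$. Expanding $f(w)=\langle u-d,G(u-d)\rangle$ gives (15).

Now let $u\ne0$ and $D\le0$. We cannot have $\alpha=\beta=1$, since then $w=x$. So there is a $\gamma\in[\alpha,\beta]$ with $\gamma\ne1$. Replace $G$ by $\operatorname{diag}(G,\gamma)$, $x$ by $(x,L)$ and $k$ by $k+1$, where $L$ is large.

The first IHT update from zero has squared residual at least $\gamma(1-\gamma)^2L^2$. Hence (4) permits $x^1=(z,L)$. The IHT update of $(z,L)$ is $(w,L)$, whose residual is no smaller. The run can therefore stay at $(z,L)$ forever. ∎

If (14) is strict and $D<0$, we can multiply the coordinates in $R$ by a factor slightly above one. The resulting step increases the residual and involves no ties. The examples can also be made underdetermined at a given order, by taking a direct sum with any wide matrix that has the same bounds at that order.

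*Proof of Theorem 1(a):* Replacing $x$ by $x_k$ and $e$ by $\tilde e$, we may assume that $x$ is $k$-sparse. We construct a sum $F(u,g,d)$ of coordinatewise quadratic forms on $U$, and a number $\eta>0$, such that

$$F(u,g,d)\ge\eta\|u\|^2\qquad\text{whenever }z+d=H_k(z+g), \tag{17}$$

$$F(u,Gu,d)\le f(z)-f(z+d)\qquad\text{for all }d\text{ supported in }S\cup R. \tag{18}$$

Both $\eta$ and the coefficients of $F$ will depend only on $\alpha$ and $\beta$.

**Long steps.** Let $1<\beta<t_0$. Choose a certificate with $V>\kappa$, and set $F=\sum_UQ$.

For each pattern in (11), the data of a block together with $\theta\ge0$ range over a closed finite-dimensional cone. On this cone, $\sum Q$ is positive away from the origin. This follows from Lemma 2 and (6) when $\theta>0$, and from (13) with $h=0$ when $\theta=0$. For the pattern $(TSR)$ we omit $\theta$ and use (13) directly. Compactness of the unit sphere gives $\sum Q\ge\eta\sum u^2$ on every block. Lemma 1 now yields (17).

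For (18), restrict $G$ to $U$, which has at most $3k$ elements, and let $E=\beta I-G$. Then $0\preceq E\preceq(\beta-\alpha)I$. With $g=Gu$ we have $q=Eu$, so $\langle u,q\rangle\ge0$ and (16) holds. Put $s=\nu\sigma$. Since $\langle d-su,E(d-su)\rangle\ge0$,

$$f(z)-f(z+d)\ge2\langle d,g\rangle-\beta\|d\|^2+2s\langle d,q\rangle-s^2\langle u,q\rangle. \tag{19}$$

Let $\ell=1+2\xi+2\sigma$, which is positive because $V>0$. The last two terms of (12) sum to

$$\nu\ell\|q\|^2-\nu(\ell-1)\beta\langle u,q\rangle\le\nu(\beta-\ell\alpha)\langle u,q\rangle\le-s^2\langle u,q\rangle.$$

The first inequality uses (16) and the second uses $V>\kappa$. Comparison with (19) proves (18).

**Short steps.** Let $\beta\le1$, and put

$$J=2\langle d,g\rangle-\|d\|^2=\|g_S\|^2+\|a_R\|^2-\|a_S\|^2.$$

Since $\|a_R\|\ge\max\{\|a_S\|,\|a_T\|\}$, we have

$$J\ge\|g_S\|^2,\qquad J\ge\|g_{T\setminus S}\|^2-\|p_S\|^2. \tag{20}$$

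The hypothesis $\kappa<1+2\beta$ allows us to choose $c$ with

$$\frac{(\beta-\alpha)^2}{4\alpha\beta}<c<\alpha\beta.$$

Let $\psi=(g-\alpha u)(g-\beta u)$. As a quadratic form in two scalars, $\psi+cg^2$ is positive definite. So is $\psi-c(u-g)^2+c'g^2$ when $c'>0$ is large enough. Sum the first form over $T\setminus S$ and the second over $S$. By (20), this gives (17) for

$$F=2\langle d,g\rangle-\|d\|^2+\frac1{c+c'}\sum_{T\cup S}\psi.$$

When $g=Gu$, the bounds of order $2k$ give $\sum_{T\cup S}\psi\le0$ and $\|\Phi d\|^2\le\|d\|^2$. These imply (18).

**Noise and acceleration.** Take $z=x^n$ and $g=Gu+\Phi^T\tilde e$, so that $w=\tilde x^{n+1}$. The set $U$ is covered by two sets of size at most $2k$. Therefore

$$\|(\Phi^T\tilde e)_U\|\le\sqrt{2\beta}\,\|\tilde e\|,\qquad\|(Gu)_U\|\le\sqrt2\,\beta\|u\|.$$

Also $\|d\|\le2\|g_U\|$, because $J\ge0$ for every thresholding step. It follows that

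$$|F(u,g,d)-F(u,Gu,d)|\le C_1(\|u\|+\|\tilde e\|)\|\tilde e\|\le\tfrac\eta2\|u\|^2+C_2\|\tilde e\|^2,$$

where $C_1$ and $C_2$ depend only on $\alpha$ and $\beta$. We may assume $\eta\le\beta$. Combining (17), (18) and $f(z)\le\beta\|u\|^2$ gives

$$f(\tilde x^{n+1})\le\rho^2f(x^n)+C_2\|\tilde e\|^2,\qquad\rho^2=1-\frac{\eta}{2\beta}. \tag{21}$$

By (4) and the triangle inequality,

$$\sqrt{f(x^{n+1})}\le\sqrt{f(\tilde x^{n+1})}+2\|\tilde e\|\le\rho\sqrt{f(x^n)}+(2+\sqrt{C_2})\|\tilde e\|.$$

Iterating this bound and applying (2) proves (9). ∎

*Proof of Theorem 1(b):* By Lemma 3, it is enough to find an array that satisfies (14), $u\ne0$ and $D\le0$.

**The range $\beta\le1$.** Take one block $(T,SR)$ with $g=(1,0)$ and both entries of $q$ equal to $(\kappa-1)/2$. The second coordinate has $p=(\kappa-1)/(2\beta)>1$, as required. Condition (14) holds with equality, and $d=0$, so $D=0$.

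**The range $\beta\ge t_0$.** Take $q=0$. If $\beta\ge2$, one $TSR$ coordinate with $g=1$ gives $D=2-\beta\le0$. If $\beta<2$, take one block $(SR,TR,TS)$ with

$$g=\Big(\frac\beta b,\ 1,\ -\frac b{1-b}\Big),\qquad h=(0,0,1).$$

Then $D=(1-b)(1+\beta^2/b^2)-1/(1-b)$, which is at most zero by (5).

**The range $1<\beta<t_0$.** Here $\kappa>K(\beta)>1$. To each block or array, attach the vector $m\in\mathbb R^4$ with entries

$$m_0=2\langle d,g\rangle-\beta\|d\|^2,\qquad m_1=\langle d,q\rangle,\qquad m_2=\langle u,q\rangle,$$

$$m_3=\|q\|^2-(\beta-\alpha)\langle u,q\rangle.$$

These vectors add under concatenation. Let $\mathcal C$ be the set of finite nonnegative combinations of the vectors of blocks with $\theta=1$. Define the nonempty open convex cone

$$\mathcal O=\{m:\ m_2>0,\ m_3<0,\ m_0+m_1^2/m_2<0\}.$$

If $\mathcal C$ meets $\mathcal O$, we can make the coefficients of the combination rational and then clear denominators. This produces an array for which (14) is strict and $D<0$, and we are done.

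Suppose instead that the cones are disjoint. We show that $K(\beta)\ge\kappa$, contrary to the hypothesis.

By separation, there is a nonzero functional $\sum_jc_jm_j$ that is nonnegative on $\mathcal C$ and nonpositive on $\mathcal O$. Decreasing $m_0$ or $m_3$ preserves membership of $\mathcal O$, so $c_0,c_3\ge0$. The points $(-\tau^2,\tau,1,0)$ lie in the closure of $\mathcal O$, so

$$-c_0\tau^2+c_1\tau+c_2\le0\qquad\text{for all }\tau\in\mathbb R. \tag{22}$$

If $c_0=0$, then $c_1=0$ and $c_2\le0$. The functional would then be negative on a $TSR$ coordinate with $u=1$ and $q=(\beta-\alpha)/2$, which has $m_2>0>m_3$. We can therefore normalise $c_0=1$.

Write $c_1=2s$, $c_2=-c$ and $c_3=\lambda$. By (22), $c\ge s^2$. The form

$$Q_0=2dg-\beta d^2+2s\,dq-\big(c+\lambda(\beta-\alpha)\big)uq+\lambda q^2$$

has a nonnegative sum on every block with $\theta=1$.

We claim that $\lambda>0$. Otherwise, a $TSR$ coordinate with $g=0$ and $q=1$ forces $c=0$, and hence $s=0$. The block $(SR,TR,TS)$ with $g=(0,1,0)$, $q=(\beta,0,0)$ and $h=(0,0,1)$ would then have sum $2-2\beta<0$.

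For $\varepsilon>0$, let $Q_\varepsilon=Q_0+\varepsilon q^2$. On type $TSR$ this form is positive definite in $(g,q)$, because $Q_0\ge0$ there and $Q_0=(2-\beta)g^2$ when $q=0$. Its coefficient of $q^2$ is therefore positive. This coefficient is

$$\nu=\frac{\alpha\lambda+\beta\varepsilon-c}{\beta}.$$

Thus $Q_\varepsilon$ has the form (12), with

$$\sigma=\frac s\nu,\qquad\xi+\sigma=\frac{c+\lambda(\beta-\alpha)}{2\nu\beta}.$$

Positive definiteness and (13) also give $\Delta>0$.

We next check (6). By Lemma 2, the minimum of $\sum Q_\varepsilon$ on each of the last five patterns is attained. Suppose that one of these minima is at most zero. Since $\sum Q_0\ge0$, the minimising block has $q=0$ and $\sum(2dg-\beta d^2)\le0$. Every form (12) has that same sum on this block, so no certificate could exist. This contradicts Section 2.

Hence $(\nu,\xi,\sigma)$ is a certificate. Its value is

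$$V=\frac{\beta(\lambda+\varepsilon)}{\beta\nu+s^2}\ge\frac{\beta(\lambda+\varepsilon)}{\alpha\lambda+\beta\varepsilon}.$$

Letting $\varepsilon\to0$ gives $K(\beta)\ge\kappa$, the required contradiction. ∎

Longer steps make false fixed points harder to sustain, so one might expect them to raise the threshold. For the AIHT class they do not.

**Theorem 2:** $K(t)<3$ for every $t\ne1$, whereas $K(1)=3$. In particular, if $\beta/\alpha>3$, no fixed step-size guarantees recovery by all AIHT runs for all $k$ and all matrices with bounds $(\alpha,\beta)$, whatever the order of the bounds.

*Proof:* Only $1<t<t_0$ needs attention, so $0<b<0.64$. We construct arrays with

$$\|q\|^2<2\langle g,q\rangle,\qquad D<0. \tag{23}$$

Such an array satisfies (14) for some $\kappa<3$. Lemma 3 and Theorem 1(a) then give $K(t)\le\kappa$.

The first inequality in (23) implies $\beta\langle u,q\rangle\ge\frac32\|q\|^2$, and therefore

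$$D\le2\langle d,g\rangle-\beta\|d\|^2+\frac{2\beta}3\,\frac{\langle d,q\rangle^2}{\|q\|^2}. \tag{24}$$

**The case $0<b\le1/3$.** Let $P=\beta+2b^2$. Mix blocks $(T,SR)$ and $(SR,TR,TS)$ with weights $1-3b$ and $3b$, using these values of $(g,q,d)$:

$$SR:\ (2b,P,2b),\qquad T:\ (1,1,0),\qquad TR:\ (1,\tfrac12,1),\qquad TS:\ (0,\tfrac12,-1).$$

All inequalities below are strict, so the weights can afterwards be replaced by integer multiplicities. The weighted sums satisfy

$$\|q\|^2-2\langle g,q\rangle=b^2(1-2b)^2-\frac b2<0.$$

Inequality (24) becomes

$$D\le-2b^2(1+2b)+\frac{8\beta b^2P^2}{3\,(P^2+1-3b/2)}.$$

The right side is negative exactly when

$$\frac{(1-2b)P^2}{3}<(1+2b)\Big(1-\frac{3b}2\Big).$$

Since $P\le1+2b$, the left side is at most $(1+2b)/3$. The right side is at least $(1+2b)/2$.

**The case $1/3\le b\le0.64$.** Let

$$\gamma=\frac{b+7/8}{2-b},\qquad P=\beta+b\gamma=2\gamma+\frac18.$$

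Then $P<2.36$. Use one block with these values of $(g,q,d)$:

$$SR:\ (\gamma,P,\gamma),\qquad TR:\ (1,\tfrac12,1),\qquad TS:\ (-\tfrac12,\tfrac13,-\tfrac32).$$

We have $\|q\|^2-2\langle g,q\rangle=P/8-11/36<0$. Since $\langle d,q\rangle=\gamma P$ and $\|q\|\ge P$, inequality (24) gives

$$D\le\frac{(5-b)\gamma^2}{3}-\frac{13b-1}{4}.$$

The function $\gamma$ is positive, increasing and convex in $b$, and $(5-b)\gamma^2=3\gamma^2+(b+7/8)\gamma$. The bound is therefore convex in $b$. It is below $-0.015$ at $b=1/3$ and below $-0.026$ at $b=0.64$, so it is negative throughout. ∎

## 4. Numerical values of the threshold

Any certificate gives a lower bound on $K$, and any array with $D<0$ that satisfies (14) gives an upper bound. Table 2 lists three certificates. The entries $t,\nu,\xi,\sigma$ are exact, and the others are rounded to four decimals. In each case $B_S=0$.

**Table 2.** Certificates and their values.

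| $t$ | $(\nu,\xi,\sigma)$ | $A_{TR}$ | $A_{SR}$ | $A_R$ | $B_T$ | $B_{TS}$ | $V$ |
|---|---|---|---|---|---|---|---|
| 1.3 | (0.7, 0.6, 0.48) | 0.4480 | 1.0372 | 2.2400 | 0.8165 | 1.4829 | 2.8112 |
| 1.479 | (0.85, 0.615, 0.6) | 0.1995 | 1.7235 | 2.4165 | 1.2548 | 1.9220 | 2.8420 |
| 1.6 | (1, 0.6, 0.82) | 0.0400 | 2.5600 | 2.6000 | 2.0164 | 2.5640 | 2.7037 |

The threshold thus still exceeds $2.7$ at $t=1.6$. At $t=1.638$, the class already fails when $\Phi^T\Phi$ is a multiple of the identity.

We now specialise to the unit step-size, for which the results of [3], [6] and [7] are stated.

**Theorem 3:** Let $\mu=1$. There is a constant $\delta^\star\in[0.479,0.48]$ with the following properties.

(a) If $\delta_{3k}\le\delta<\delta^\star$, every AIHT run satisfies (9), with $\alpha=1-\delta$, $\beta=1+\delta$ and constants depending only on $\delta$.

(b) For every $\delta\in(\delta^\star,1)$, there exist $k$, a matrix with $\delta_{3k}\le\delta$ and a $k$-sparse signal that safeguarded IHT, started at zero, fails to recover from noiseless data.

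*Proof:* Call $(G,x,z)$ an *increasing instance* if the noiseless IHT step from $z$ involves no ties and strictly increases the residual. Let $\delta^\star$ be the infimum of those $\delta$ for which an increasing instance exists with all eigenvalues of $G$ in $[1-\delta,1+\delta]$.

The second row of Table 2 gives $K(1.479)\ge2.842>1.479/0.521$. By (21), there is no increasing instance for $\delta=0.479$. Hence $\delta^\star\ge0.479$.

For $\delta=0.48$ we have $\beta=1.48$ and $\kappa-1=24/13$. Take the block $(SR,TR,TS)$ with

$$g=(\tfrac56,\,1,\,-0.85),\qquad q=(1.88,\,0.62,\,0.07),\qquad d=(\tfrac56,\,1,\,-1.85).$$

Direct calculation gives

$$\|q\|^2=3.9237<3.927<(\kappa-1)\langle g,q\rangle,$$

$$2\langle d,g\rangle-\beta\|d\|^2<-1.039,\qquad\frac{\langle d,q\rangle^2}{\langle u,q\rangle}<1.036.$$

Thus (14) is strict and $D<0$. Lemma 3 and the remark after it give $\delta^\star\le0.48$.

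For (a), we may assume $\delta>0$. Choose $\delta'\in(\delta,\delta^\star)$. No increasing instance has its eigenvalues in $[1-\delta',1+\delta]$. For $1<\beta<t_0$, the proof of Theorem 1(b) produces an increasing instance whenever $\kappa>K(\beta)$. Consequently,

$$\frac{1+\delta}{1-\delta}<\frac{1+\delta}{1-\delta'}\le K(1+\delta),$$

and Theorem 1(a) applies.

For (b), take an increasing instance whose eigenvalues lie strictly inside $(1-\delta,1+\delta)$. Let $w$ be its IHT update. For large $L$, increase the sparsity by one and put

$$v=\frac{z-Gx}{L},\qquad\widehat G=\begin{pmatrix}G&v\\v^T&1-\langle v,x\rangle/L\end{pmatrix},\qquad\widehat x=(x,L).$$

As $L\to\infty$, $\widehat G$ tends to $\operatorname{diag}(G,1)$. Hence $\widehat G^{1/2}$ has the required bounds for large $L$.

By construction, $\widehat G\widehat x=(z,L)$, so the first IHT update from zero is $(z,L)$. Its squared residual is $f(z)$, and it is accepted for large $L$. The next update is $(w,\ L+\langle v,x-z\rangle)$, whose squared residual tends to $f(w)>f(z)$. For large $L$ it is rejected, and the method remains at $(z,L)\ne\widehat x$. ∎

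## 5. Discussion and conclusion

The two conditions that define AIHT support a recovery theory up to condition number 3, twice the value in [1]. No fixed step-size and no higher-order isometry bound takes the whole class further. The best worst-case step-size is $\mu=1/\beta$, and at that step-size bounds of order $2k$ suffice.

With the unit step-size and $0.48<\delta<(\sqrt5-1)/2$, there are matrices with $\delta_{3k}\le\delta$ on which IHT recovers every $k$-sparse signal, while safeguarded IHT fails from zero. The class inherits none of the guarantees $\delta_{3k}<1/2$, $\delta_{3k}<1/\sqrt3$ and $\delta_{3k}<(\sqrt5-1)/2$. The obstruction in our explicit examples is the pattern $(SR,TR,TS)$. In this pattern, the update keeps a false index and exchanges one correct index for another, at the cost of a larger residual.

The negative results concern the class and its safeguarded member. They do not show that the conjugate gradient or double over-relaxation variants fail at the same threshold. They do show that any better guarantee for those variants must use more than sparsity and (4). We have not treated the boundary $\kappa=K(t)$ or adaptive step-sizes. For $1<t<t_0$, we have not found a closed form for (8), nor the threshold under bounds of order $2k$ alone.
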